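\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for Blind Compressed Sensing with a Union of Sparsifying Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind compressed sensing estimates an image and a sparse model for its patches from the same undersampled data. Ravishankar and Bresler introduced a block coordinate descent algorithm in which the model is a union of unitary transforms. They showed that, from any initialization, its accumulation points share one objective value and are partial global and partial local minimizers, and that successive images differ by a vanishing amount. We give a short, self-contained proof of their full theorem. It consists of one inequality, obtained by expanding two squares, and one passage to the limit. The inequality gives both the decay of the image increments and the partial local optimality. No singular value decompositions, Lagrange multipliers, or nested subsequences are needed. The single transform theorem, including its critical point property, follows as well.
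\end{abstract}

\section{Introduction}
\label{sec1}

Sparse models make it possible to reconstruct an image from fewer measurements than it has pixels. When the model is learned during reconstruction, the optimization problem is non-convex and often discontinuous, and algorithms with very simple steps have come with long analyses. This work shortens the analysis of one such algorithm. We first recall the setting, and then describe our contribution and what it owes to earlier work.

\subsection{Blind Compressed Sensing}

In compressed sensing, an image $x$ is recovered from measurements $y\approx Ax$ by promoting sparsity in a prescribed transform \cite{lustig}. In blind compressed sensing (BCS), the sparse model is also unknown \cite{gleichman}. Ravishankar and Bresler studied BCS with one adaptive transform for all patches \cite{rbsiims}. In \cite{rb} they adopted the union of transforms model of \cite{octobos}, in which each patch selects one of several transforms. Their algorithm cycles through the transforms, the sparse codes and clusters, and the image. Its convergence guarantee, Theorem~2 of \cite{rb}, is the subject of this paper.

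\subsection{Contributions}

We prove that theorem in full, together with its single transform counterpart and their corollaries. No earlier convergence result is invoked. The proof has two parts.

First, we expand the objective around a point whose image is optimal. This gives a single inequality (Lemma~\ref{lem}). At an iterate, it shows that the image increments vanish. At an accumulation point, it is the partial local optimality condition.

Second, because the increments are known to vanish before any accumulation point is chosen, the three block optimality conditions can be read off together along one subsequence. The transform update enters only as a minimizer over unitary matrices, so its formula and its possible non-uniqueness play no role.

\subsection{Relation to Recent Works}
\label{secrel}

The theorems are due to Ravishankar and Bresler. Their proof, in a supplement to \cite{rb}, draws on \cite{rbsiims,rbl0}. Among later works, the closest are the analyses of SOUP-DIL \cite{soup} and SPULTRA \cite{spultra}. The first concerns synthesis dictionaries. The second concerns a union of transforms that is fixed in advance, and its theorem has neither a transform update nor a local optimality condition. The related learning theorem in \cite{frist} refers back to lemmas from earlier transform learning papers.

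The individual ideas used below are known. Taking limits in the inequalities that define block updates is classical \cite{grippo,tseng}, and is done for an $\ell_0$ penalty in \cite{soup}. It is also classical that, with three blocks, uniqueness of the minimizer is needed in only one \cite{grippo,tseng}. Those general theorems have continuity hypotheses that the present objective need not satisfy. Hard thresholding leaves a gap between zero and the non-zero values, which stabilizes supports; this is used in \cite{blumensath,bao,soup}. Deducing vanishing increments from strong convexity is standard \cite{xuyin}. The entrywise estimate behind the radius $\eta/2$ goes back to \cite{rbl0,rbsiims}, and the step from block optimality to criticality is as in \cite{tseng}. Our contribution is to merge the descent and perturbation estimates, and to order the argument so that the remaining machinery becomes unnecessary.

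\subsection{Organization}

Sections~\ref{sec2} and \ref{sec3} state the problems and algorithms, along with two elementary properties of the updates. Section~\ref{sec4} states the convergence results. Section~\ref{sec5} gives two examples and a comparison with earlier proofs, and Section~\ref{sec6} concludes. The proofs are in the Appendix.

\section{Problem Formulations}
\label{sec2}

Fix a sensing matrix $A\in\mathbb{C}^{m\times p}$, measurements $y\in\mathbb{C}^m$, and constants $\nu,\eta,C>0$. For $1\le j\le N$, the matrix $P_j\in\mathbb{R}^{n\times p}$ extracts the $j$th patch of an image $x\in\mathbb{C}^p$. The code $b_j$ of that patch is the $j$th column of $B\in\mathbb{C}^{n\times N}$, and $\|\cdot\|_0$ counts non-zero entries.

\subsection{Unitary BCS}

With a single transform $W\in\mathbb{C}^{n\times n}$, the problem in \cite{rb} is
\begin{align*}
(\mathrm{P1})\;\; \min_{W,B,x}\;& \nu\|Ax-y\|_2^2+\sum_{j=1}^N\|WP_jx-b_j\|_2^2\\
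&+\eta^2\|B\|_0\quad \text{s.t. } W^HW=I,\ \|x\|_2\le C.
\end{align*}

\subsection{Union of Transforms BCS}

Now let $W=(W_1,\dots,W_K)$ be a list of $n\times n$ transforms, and let $\Gamma\in\{1,\dots,K\}^N$ assign one of them to each patch. Define
\begin{align*}
f(W,B,\Gamma,x)={}&\nu\|Ax-y\|_2^2+\eta^2\|B\|_0\\
&+\sum_{j=1}^N\|W_{\Gamma_j}P_jx-b_j\|_2^2 .
\end{align*}
With $\mathcal{U}$ denoting the set of lists of $K$ unitary matrices, the problem is
\[
(\mathrm{P2})\;\; \min_{W,B,\Gamma,x} f(W,B,\Gamma,x)\;\;\text{s.t. } W\in\mathcal{U},\ \|x\|_2\le C.
\]
Problem (P1) is the case $K=1$.

\section{Algorithms and Properties}
\label{sec3}

\subsection{Algorithms}

Starting from any $(W^0,B^0,\Gamma^0,x^0)$, Algorithm A2 of \cite{rb} performs a transform update, a sparse coding and clustering step, and an image update for $t=1,2,\dots$:
\begin{align}
W^t&\in\argmin_{W\in\mathcal{U}} f(W,B^{t-1},\Gamma^{t-1},x^{t-1}),\label{stepW}\\
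(B^t,\Gamma^t)&\in\argmin_{B,\Gamma} f(W^t,B,\Gamma,x^{t-1}),\label{stepB}\\
x^t&\in\argmin_{\|x\|_2\le C} f(W^t,B^t,\Gamma^t,x).\label{stepx}
\end{align}
Algorithm A1 is the case $K=1$. As in \cite{rb}, the steps are exact. Ties in \eqref{stepW} and \eqref{stepB} may be broken arbitrarily.

When the patches cover the image, as they do in the MRI algorithm of \cite{rb}, step \eqref{stepx} has a unique solution. We do not assume covering. If \eqref{stepx} has several solutions, one of least norm is taken. This rule is used only to show that $\|x^t-x^{t-1}\|_2\to0$, which can fail under an arbitrary choice (Section~\ref{secex}).

\subsection{Properties of the Updates}

\subsubsection{Sparse Coding}
With $W$, $\Gamma$ and $x$ fixed, minimization over $B$ separates into scalar problems $\min_b |u-b|^2+\eta^2\|b\|_0$, where $u$ is an entry of some $W_{\Gamma_j}P_jx$. The choice $b=0$ costs $|u|^2$, the choice $b=u\ne0$ costs $\eta^2$, and any other choice costs more than $\eta^2$. Hence every minimizer satisfies
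\begin{equation}\label{thr}
\big(b=u,\ |u|\ge\eta\big)\quad\text{or}\quad\big(b=0,\ |u|\le\eta\big).
\end{equation}

\subsubsection{Image Update}
Define the quadratic form
\[
Q(v)=\nu\|Av\|_2^2+\sum_{j=1}^N\|P_jv\|_2^2 ,
\]
and let $\mathcal{N}$ be the subspace on which it vanishes. Projecting an image onto $\mathcal{N}^\perp$ leaves $f$ unchanged, and lowers the norm unless the image is already in $\mathcal{N}^\perp$. Hence $x^t\in\mathcal{N}^\perp$ for all $t\ge1$. For covering patches, $Q(v)\ge\|v\|_2^2$ and $\mathcal{N}^\perp$ is the whole space.

\section{Convergence Properties}
\label{sec4}

\subsection{Notations}

Let $h$ equal $f$ at feasible points of (P2) and $+\infty$ elsewhere. For $K=1$, write $g(W,B,x)$ in place of $h$. The objective values at the iterates are $h^t$ and $g^t$, and $\|\Delta B\|_\infty$ is the largest magnitude of an entry of $\Delta B$.

Complex spaces carry the real inner product $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}(U^HV)$. A point $z$ is \emph{critical} for $g$ if zero is a limiting subgradient of $g$ at $z$. By the definition of subgradients \cite[Def.~8.3]{rw}, it suffices that
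\begin{equation}\label{crit}
g(z+\Delta)\ge g(z)+o(\|\Delta\|)\quad\text{as }\Delta\to0 .
\end{equation}
A sequence \emph{converges to a set} if its distance from the set tends to zero.

\subsection{Main Results}

The statements are numbered as in \cite{rb}. We begin with the single transform case.

\begin{theorem}\label{thm1}
For every initialization of Algorithm A1, the values $g^t$ decrease monotonically to a finite limit $g^*$, the iterates are bounded, and $\|x^t-x^{t-1}\|_2\to0$. Each accumulation point $(W,B,x)$ has value $g^*$, is critical for $g$, and globally minimizes $g$ in each of $W$, $B$ and $x$ separately. Furthermore,
\[
g(W,B+\Delta B,x+\Delta x)\ge g^*
\]
for all $\Delta x\in\mathbb{C}^p$ and all $\Delta B$ with $\|\Delta B\|_\infty\le\eta/2$.
\end{theorem}

\begin{corollary}\label{cor1}
Each run of Algorithm A1 converges to a set of critical points that share one objective value and have the optimality properties in Theorem~\ref{thm1}.
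\end{corollary}

\begin{corollary}\label{cor2}
From any initialization, Algorithm A1 converges to the set of critical points of $g$ that are partial global minimizers in each of $W$, $B$, $x$ and partial local minimizers in $(B,x)$.
\end{corollary}

The main result concerns the union of transforms.

\begin{theorem}\label{thm2}
For every initialization of Algorithm A2, the following hold.
\begin{itemize}
\item[(a)] The values $h^t$ decrease monotonically to a finite limit $h^*$, and $\|x^t-x^{t-1}\|_2\to0$.
\item[(b)] The iterates are bounded, and $h=h^*$ at each of their accumulation points.
\item[(c)] Each accumulation point $(W,B,\Gamma,x)$ satisfies
\begin{align*}
W&\in\argmin_{\tilde W}h(\tilde W,B,\Gamma,x),\\
(B,\Gamma)&\in\argmin_{\tilde B,\tilde\Gamma}h(W,\tilde B,\tilde\Gamma,x),\\
x&\in\argmin_{\tilde x}h(W,B,\Gamma,\tilde x).
\end{align*}
\item[(d)] At each accumulation point,
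\[
h(W,B+\Delta B,\Gamma,x+\Delta x)\ge h^*
\]
for all $\Delta x\in\mathbb{C}^p$ and all $\Delta B$ with $\|\Delta B\|_\infty\le\eta/2$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor3}
Each run of Algorithm A2 converges to a set of points that share one objective value and satisfy (c) and (d).
\end{corollary}

\begin{corollary}\label{cor4}
From any initialization, Algorithm A2 converges to the set of points that are partial global minimizers of $h$ in each of $W$, $(B,\Gamma)$, $x$ and partial local minimizers in $(B,x)$.
\end{corollary}

The bound on $\Delta B$ is strict in \cite{rb}; here equality is allowed. The proof also shows that, for covering patches,
\[
\sum_{t\ge1}\|x^t-x^{t-1}\|_2^2\le h^0-h^* .
\]
As in \cite{rb}, convergence of the whole sequence to a single point is not asserted.

\section{Examples and Comparisons}
\label{sec5}

\subsection{Two Examples}
\label{secex}

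The first example shows that a selection rule is needed when the image update is not unique. Take $p=2$, $n=N=K=1$, $A=P_1=[\,1\;\;0\,]$ and $y=0$. The sequence $W^t=1$, $B^t=0$, $x^t=(0,(-1)^tC)$ has objective value zero, so it satisfies \eqref{stepW}--\eqref{stepx}. Yet $\|x^t-x^{t-1}\|_2=2C$ for all $t$.

The second example shows that the radius $\eta/2$ cannot be enlarged. Take $p=n=N=K=1$ and $A=P_1=\eta=1$. Given $d>1/2$, let $C=1+d$, $0<u<1$, and $y=u(1+1/\nu)$. The constant sequence $(W,B,x)=(1,0,u)$ satisfies \eqref{stepW}--\eqref{stepx}. The perturbation $\Delta B=\Delta x=d$ changes the objective by $1-2ud+\nu d^2$, which is negative for $u$ close to $1$ and small $\nu$.

\subsection{Comparison with Earlier Proofs}

The supplement to \cite{rb} was not available to us. We therefore compare with the works on which it draws \cite{rbsiims,rbl0} and with the later analyses \cite{soup,spultra}. Our account of the proofs in \cite{rbsiims,rbl0,spultra} is from recollection, and nothing in the Appendix depends on it. There are three savings.

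\subsubsection{Block Optimality}
In \cite{rbsiims,rbl0}, limits are identified through the formulas for the updates. This takes separate arguments for limits of thresholded sequences, of singular value decompositions, and of the normal equation with its multiplier. Here the three lines of \eqref{three} replace these arguments.

\subsubsection{Successive Iterates}
The earlier analyses, including the more direct ones in \cite{soup,spultra}, choose an accumulation point and then extract a further subsequence of neighboring iterates. For the image sequence, the two limits are identified through uniqueness of the image update, and vanishing increments come as a late consequence. Here they follow at the outset from \eqref{descent}, and no second limit point is introduced.

\subsubsection{Local Optimality}
In \cite{rbsiims} this is an additional perturbation analysis. Here it is a second application of the inequality that gave \eqref{descent}.

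\section{Conclusions}
\label{sec6}

We gave an elementary proof of the convergence guarantees for blind compressed sensing with one unitary transform or a union of them. It rests on exactness of the three updates, convexity of the image constraint, and the scalar alternative \eqref{thr}. Whether the image sequence always converges to a single image is not decided by this argument.

\appendix[Proofs of the Main Results]

\subsection{The Basic Inequality}

For given $W$ and $\Gamma$, let $\Phi v$ be the $n\times N$ matrix with columns $W_{\Gamma_j}P_jv$. Then
\[
f=\nu\|Ax-y\|_2^2+\|\Phi x-B\|_F^2+\eta^2\|B\|_0 .
\]

\begin{lemma}\label{lem}
Let $(W,B,\Gamma,x)$ be feasible, and let $x$ minimize $h(W,B,\Gamma,\cdot)$. Suppose either that $\Delta B=0$, or that $B$ minimizes $h(W,\cdot,\Gamma,x)$ and $\|\Delta B\|_\infty\le\eta/2$. Then, for every $\Delta x$,
\begin{multline}\label{key}
h(W,B+\Delta B,\Gamma,x+\Delta x)-h(W,B,\Gamma,x)\\
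\ge\nu\|A\Delta x\|_2^2+\|\Phi\Delta x-\Delta B\|_F^2 .
\end{multline}
\end{lemma}

\begin{IEEEproof}
Assume $\|x+\Delta x\|_2\le C$, since otherwise the left side is infinite. Put $R=\Phi x-B$. Expanding the two squares shows that the left side of \eqref{key} minus the right side equals $\ell+\sum_{i,j}e_{ij}$, where
\begin{align*}
\ell&=2\nu\langle Ax-y,A\Delta x\rangle+2\langle R,\Phi\Delta x\rangle,\\
e_{ij}&=\eta^2\big(\|B_{ij}+\Delta B_{ij}\|_0-\|B_{ij}\|_0\big)-2\langle R_{ij},\Delta B_{ij}\rangle .
\end{align*}
The number $\ell$ is the derivative of $f(W,B,\Gamma,x+s\Delta x)$ at $s=0$. The segment $0\le s\le1$ is feasible and $x$ is optimal, so $\ell\ge0$.

If $\Delta B_{ij}=0$, then $e_{ij}=0$. Otherwise $B$ is optimal, and \eqref{thr} applies with $b=B_{ij}$ and $u=(\Phi x)_{ij}$. In its first case, $R_{ij}=0$ and $|B_{ij}|\ge\eta>|\Delta B_{ij}|$, so $e_{ij}=0$. In its second case, $B_{ij}=0$ and $|R_{ij}|\le\eta$, so $e_{ij}\ge\eta^2-2\eta\cdot\eta/2=0$.
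\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm2}}

All iterates with $t\ge1$ are feasible, and $h^0=+\infty$ if the initial point is not. We may therefore assume that the initial point is feasible.

\emph{Part (a).} Apply \eqref{stepW}, then \eqref{stepB}, and then Lemma~\ref{lem} at the $t$th iterate with $\Delta B=0$ and $\Delta x=x^{t-1}-x^t$. Since the transforms are unitary, the right side of \eqref{key} is $Q(\Delta x)$. Thus
\begin{align}
h^{t-1}&\ge h(W^t,B^{t-1},\Gamma^{t-1},x^{t-1})\nonumber\\
&\ge h(W^t,B^t,\Gamma^t,x^{t-1})\nonumber\\
&\ge h^t+Q(x^t-x^{t-1}).\label{descent}
\end{align}
As $h^t\ge0$, the values decrease to a finite limit $h^*$, and $Q(x^t-x^{t-1})\to0$. For $t\ge2$ the increments lie in $\mathcal{N}^\perp$, where $Q$ is positive definite. Hence they tend to zero.

\emph{Part (b).} The sequences $W^t$, $\Gamma^t$ and $x^t$ are bounded by their constraints. By \eqref{thr}, each entry of $B^t$, $t\ge1$, is zero or has magnitude between $\eta$ and $C\max_j\|P_j\|_2$. So the iterates are bounded.

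Let $t$ run through a subsequence along which the iterates tend to $(W,B,\Gamma,x)$. This point is feasible, since the constraints are closed. Eventually $\Gamma^t=\Gamma$. Eventually also $\|B^t\|_0=\|B\|_0$, because non-zero entries of $B^t$ have magnitude at least $\eta$. The remaining terms of $f$ are continuous, so $h(W,B,\Gamma,x)=h^*$.

\emph{Part (c).} By \eqref{descent}, the minimum attained in any step of the algorithm is at least $h^*$. Use this for the transform update of iteration $t+1$ and for the other two steps of iteration $t$. For all feasible $\tilde W$, $(\tilde B,\tilde\Gamma)$ and $\tilde x$, we obtain
\begin{equation}\label{three}
\begin{aligned}
h(\tilde W,B^t,\Gamma^t,x^t)&\ge h^*,\\
h(W^t,\tilde B,\tilde\Gamma,x^{t-1})&\ge h^*,\\
h(W^t,B^t,\Gamma^t,\tilde x)&\ge h^*.
\end{aligned}
\end{equation}
Along the subsequence of Part (b), $Ax^{t-1}\to Ax$ and $P_jx^{t-1}\to P_jx$, since $Q(x^t-x^{t-1})\to0$. As in Part (b), the left sides therefore tend to $h(\tilde W,B,\Gamma,x)$, $h(W,\tilde B,\tilde\Gamma,x)$ and $h(W,B,\Gamma,\tilde x)$. Since $h^*=h(W,B,\Gamma,x)$, this proves (c).

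\emph{Part (d).} By (c), Lemma~\ref{lem} applies at $(W,B,\Gamma,x)$, and the right side of \eqref{key} is non-negative.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm1} and the Corollaries}

Theorem~\ref{thm2} with $K=1$ gives all of Theorem~\ref{thm1} except criticality. Let $z=(W,B,x)$ be an accumulation point. To check \eqref{crit}, it suffices to consider $\Delta$ with $z+\Delta$ feasible. Write $\Delta=\Delta_1+\Delta_2+\Delta_3$, where the summands change only $W$, $B$ and $x$, respectively. Each $z+\Delta_i$ is feasible. The squared terms of $g$ are differentiable, and its $\ell_0$ term involves only one block. Hence
\[
g(z+\Delta)-g(z)=\sum_{i=1}^3\big[g(z+\Delta_i)-g(z)\big]+o(\|\Delta\|).
\]
Each bracket is non-negative by (c), which gives \eqref{crit}.

Finally, a bounded sequence in a finite-dimensional space converges to the set of its accumulation points. Otherwise, a subsequence staying a fixed distance from that set would have an accumulation point outside it. Corollaries~\ref{cor1}--\ref{cor4} follow.\hfill$\blacksquare$

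\begin{thebibliography}{99}

\bibitem{lustig} M.~Lustig, D.~Donoho, and J.~M. Pauly, ``Sparse MRI: The application of compressed sensing for rapid MR imaging,'' \emph{Magn. Reson. Med.}, vol.~58, no.~6, pp.~1182--1195, 2007.

\bibitem{gleichman} S.~Gleichman and Y.~C. Eldar, ``Blind compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~6958--6975, 2011.

\bibitem{rbsiims} S.~Ravishankar and Y.~Bresler, ``Efficient blind compressed sensing using sparsifying transforms with convergence guarantees and application to magnetic resonance imaging,'' \emph{SIAM J. Imaging Sci.}, vol.~8, no.~4, pp.~2519--2557, 2015. arXiv:1501.02923.

\bibitem{rb} S.~Ravishankar and Y.~Bresler, ``Data-driven learning of a union of sparsifying transforms model for blind compressed sensing,'' \emph{IEEE Trans. Comput. Imaging}, vol.~2, no.~3, pp.~294--309, 2016. arXiv:1511.01289.

\bibitem{octobos} B.~Wen, S.~Ravishankar, and Y.~Bresler, ``Structured overcomplete sparsifying transform learning with convergence guarantees and applications,'' \emph{Int. J. Comput. Vis.}, vol.~114, pp.~137--167, 2015.

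\bibitem{rbl0} S.~Ravishankar and Y.~Bresler, ``$\ell_0$ sparsifying transform learning with efficient optimal updates and convergence guarantees,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~9, pp.~2389--2404, 2015. arXiv:1501.02859.

\bibitem{soup} S.~Ravishankar, R.~R. Nadakuditi, and J.~A. Fessler, ``Efficient sum of outer products dictionary learning (SOUP-DIL) and its application to inverse problems,'' \emph{IEEE Trans. Comput. Imaging}, vol.~3, no.~4, pp.~694--709, 2017. See also arXiv:1511.08842, Appendix~B.

\bibitem{spultra} S.~Ye, S.~Ravishankar, Y.~Long, and J.~A. Fessler, ``SPULTRA: Low-dose CT image reconstruction with joint statistical and learned image models,'' \emph{IEEE Trans. Med. Imaging}, vol.~39, no.~3, pp.~729--741, 2020. arXiv:1808.08791.

\bibitem{frist} B.~Wen, S.~Ravishankar, and Y.~Bresler, ``FRIST---flipping and rotation invariant sparsifying transform learning and applications,'' \emph{Inverse Problems}, vol.~33, no.~7, 2017. arXiv:1511.06359.

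\bibitem{grippo} L.~Grippo and M.~Sciandrone, ``On the convergence of the block nonlinear Gauss--Seidel method under convex constraints,'' \emph{Oper. Res. Lett.}, vol.~26, no.~3, pp.~127--136, 2000.

\bibitem{tseng} P.~Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization,'' \emph{J. Optim. Theory Appl.}, vol.~109, no.~3, pp.~475--494, 2001.

\bibitem{blumensath} T.~Blumensath and M.~E. Davies, ``Iterative thresholding for sparse approximations,'' \emph{J. Fourier Anal. Appl.}, vol.~14, pp.~629--654, 2008.

\bibitem{bao} C.~Bao, H.~Ji, and Z.~Shen, ``Convergence analysis for iterative data-driven tight frame construction scheme,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, no.~3, pp.~510--523, 2015.

\bibitem{xuyin} Y.~Xu and W.~Yin, ``A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion,'' \emph{SIAM J. Imaging Sci.}, vol.~6, no.~3, pp.~1758--1789, 2013.

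\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Berlin: Springer, 1998.

\end{thebibliography}

\end{document}
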